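# Optimal PAC Imitation Learning with Known Dynamics via Multiscale Immediate Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice is usually trained once, on one set of demonstrations, so its guarantee should hold with high probability. Consider a tabular Markov decision process with known dynamics, $S$ states, horizon $H$, and $N$ trajectories from a deterministic expert. The best known bound on the apprentice's loss has order $\min\{SH^{3/2}/N,\,H\sqrt{S/N}\}$, while the known lower bounds have orders $H^{3/2}/N$ and $SH/N$. We close this gap up to a factor of $\log^3H$. At a fixed, sufficiently high confidence, the optimal loss is

$$\min\Big\{H,\ \frac{SH}{N}+\min\Big\{\frac{\sqrt S\,H^{3/2}}{N},\ \frac{H}{\sqrt N}\Big\}\Big\}.$$

In particular, errors need not compound when $S\ge H$, however suboptimal the expert is. We also determine how the rate depends on the confidence and on the expert's regret. Our learner discretizes immediate regret at many resolutions and uses the small entropy of the result to keep an unbiased estimate of the expert's occupancy nearly achievable. The result is statistical: we do not give an efficient implementation.

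## 1 Introduction

Abbeel and Ng (2004) observed that tasks such as driving are easier to demonstrate than to specify. *Apprenticeship learning*, or imitation learning, therefore asks for a policy that performs as well as a demonstrator under a reward that the learner never sees.

Good performance on average over datasets is a weak promise here. If the expert is imperfect, the apprentice may beat it on some datasets and fall far behind on others, and these outcomes cancel in the mean. A *probably approximately correct* (PAC) guarantee rules this out.

The number of demonstrations needed for such a guarantee has remained open even for finite state spaces and known dynamics. Rajaraman et al. (2020) achieved a loss of order $SH^{3/2}/N$, and Rajaraman et al. (2021) showed that $H^{3/2}/N$ is unavoidable with three states. One might expect that copying their example would supply the missing factor $S$. We show that it cannot, because a learner can make its errors in different copies cancel.

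Our starting point is an idea that Bajgar et al. (2025) introduced for active inverse reinforcement learning. They track a discretization of *immediate regret* in place of the reward, and bound the cost of learning by its entropy. We apply this idea at every time scale at once.

Our contributions are as follows:

1. We show that Mimic-MD, the method behind the best previous bound, does lose order $SH^{3/2}/N$ on some instances.
2. We propose a learner for arbitrary experts whose error depends on the number of states only through an additive $1/N$ term.
3. For deterministic experts, we prove upper and lower bounds that match in the number of states, horizon, sample size, confidence and expert regret, up to a factor of $\log^3H$.

## 2 Task formulation

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$, initial distribution $\rho$ and transition kernels $p_t$. The available actions may depend on the time and state. A reward assigns values $r_t(s,a)\in[0,1]$. Policies may be randomized and history-dependent. We write $J_r(\pi)$ for the expected return, $J_r^*$ for its maximum, and $\Delta_r(\pi)=J_r^*-J_r(\pi)$ for the regret.

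The learner knows $\rho$ and $p$. It receives $N$ independent state-action trajectories $\tau_1,\dots,\tau_N$ from an expert $\pi^E$, observes no rewards, and returns an apprentice policy $\pi^A$. Following Rajaraman et al. (2021, Definition 1), we call it $(\epsilon,\delta)$-PAC on a class of instances if every instance satisfies

$$\mathbb P\big[J_r(\pi^E)-J_r(\pi^A)>\epsilon\big]\le\delta .$$

The reward may depend on the expert, but both are fixed before the data are drawn.

Let $\epsilon^*$ be the infimum of the achievable $\epsilon$ over the class of all instances with $S$ states, horizon $H$, and a deterministic Markov expert of regret at most $\Delta\in[0,H]$. Taking $\Delta=H$ places no restriction on the expert's quality. Our task is to determine $\epsilon^*$.

**Notation.** Throughout, $\delta\le1/e$, $L=\log(1/\delta)$, $K=\lceil\log_2H\rceil$ and $\Lambda=K+3$. The letters $c$ and $C$ denote positive absolute constants.

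Let $\mathcal R=[0,1]^{H\times S}$ be the set of *state rewards*, which ignore the action. For these, $J_r(\pi)=\langle r,d^\pi\rangle$, where $d^\pi_t(s)=\mathbb P^\pi[s_t=s]$ is the occupancy. For $r\in\mathcal R$, let $V^r_t$ be the optimal value function, with $V^r_{H+1}=0$. The *immediate regret* of an action, and its sum over a time interval $I$, are

$$g^r_t(s,a)=\max_{a'}\,(p_tV^r_{t+1})(s,a')-(p_tV^r_{t+1})(s,a)\ge0,\qquad R^r_I(\tau)=\sum_{t\in I}g^r_t(s_t,a_t).$$

We abbreviate $R^r=R^r_{[1,H]}$.

We reveal a trajectory in $2H$ stages, with $s_t$ at stage $2t-1$ and $a_t$ at stage $2t$. For a function $Y$ of the trajectory, $\mathbb E^\pi_kY$ is its expectation when the first $k$ stages are fixed and $\pi$ is run from there. This is defined even for prefixes that $\pi$ would never produce. With the increments $\xi_k=\mathbb E^\pi_kY-\mathbb E^\pi_{k-1}Y$, put

$$T^\pi Y=\sum_{k\text{ odd}}\xi_k,\qquad [Y]^\pi=\sum_{k\text{ odd}}\xi_k^2 .$$

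Odd stages are drawn from the known dynamics. Each odd increment therefore has conditional mean zero *whichever policy actually generates the trajectory*.

## 3 Related work

Ross and Bagnell (2010) showed that the errors of behaviour cloning can compound quadratically in the horizon. Without access to the dynamics, the minimax expected loss has order $SH^2/N$ (Rajaraman et al., 2020). We first review methods that use the dynamics to do better, then work on good experts, and finally the sources of our tools.

### 3.1 Matching occupancies

Abbeel and Ng (2004) and Syed and Schapire (2007) estimate the expert's feature expectations and find a policy that matches or dominates them. Mimic-MD (Rajaraman et al., 2020) improves the estimate by simulating the expert wherever its action is known. Its loss has order $\min\{SH^{3/2}/N,\,H\sqrt{S/N}\}$. Swamy et al. (2022) and Xu et al. (2023) extend this approach to function approximation and to unknown dynamics.

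The tabular bounds control the $\ell_1$ error of the occupancy, which adds up errors in different states as though the reward were chosen after the data. For Mimic-MD this is more than a weakness of the analysis. Its errors can all harm one fixed reward, as we show in Appendix A.

The known lower bounds are $SH/N$ in expectation (Rajaraman et al., 2020) and $H^{3/2}/N$ with constant probability (Rajaraman et al., 2021). Our lower bound adapts both constructions.

### 3.2 Learning from good experts

For optimal experts, Rajaraman et al. (2021) remove the extra $\sqrt H$ in one four-state MDP and in three-state MDPs with terminal rewards. They do so through nearly unbiased imitation, an aim that we share.

In contextual bandits with $M$ candidate rewards, Joshi et al. (2026) obtain a loss of order $\sqrt{\Delta\log M/N}+\log M/N$. See also Dewasurendra (2026) on multiscale hedging over rewards. In the bound of Joshi et al., the complexity multiplies $\Delta$ under the square root. Our rate requires removing it from that term.

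### 3.3 Other settings

Bajgar et al. (2025) choose queries to a Boltzmann-rational expert by their information gain about a ternary discretization of immediate regret. We borrow that target and the entropy budget, though our learner makes no queries and has no model of the expert.

We also use martingale control variates (Henderson and Glynn, 2002), chaining (Dudley, 1967), and offset inequalities (Liang et al., 2015). That a randomized forecaster can pass any test that the truth would pass is due to Sandroni (2003) and Vovk and Shafer (2005).

## 4 Method

We first build an unbiased estimate of the expert's occupancy and then project it onto the achievable occupancies. Unbiased errors cancel across states, but the projection can reintroduce bias. The purpose of the method is to keep that projection short.

### 4.1 An unbiased occupancy estimate

Before reading $\tau_i$, the learner chooses a policy $\pi_i$, which we call its *forecast*. With $Y_{t,s}=\mathbf 1\{s_t=s\}$, it forms

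$$\tilde d_t(s)=\frac1N\sum_{i=1}^N\big(Y_{t,s}-T^{\pi_i}Y_{t,s}\big)(\tau_i),\qquad \pi^A\in\arg\min_\pi\|d^\pi-\tilde d\|_1. \tag{1}$$

The estimate $\tilde d$ is unbiased for any choice of forecasts. Define

$$\mathbf R(r)=\sum_iR^r(\tau_i),\qquad \mathbf T(r)=\sum_i(T^{\pi_i}R^r)(\tau_i),\qquad \mathbf Q(r)=\sum_i[R^r]^{\pi_i}(\tau_i).$$

Lemma 1 will show that

$$N\big(\langle r,\tilde d\rangle-J^*_r\big)=\mathbf T(r)-\mathbf R(r). \tag{2}$$

The left side measures how far $\tilde d$ promises more than any policy can deliver. The right side involves only immediate regret.

### 4.2 Discretizing immediate regret

Rewards change a value function by at most one per step. To know immediate regret to accuracy $O(\alpha)$ over $\alpha$ consecutive steps, it therefore suffices to know the $S$ values at the end of those steps. There are about $H/\alpha$ such windows, and each unit of entropy at this resolution will cost about $\alpha$. Every resolution thus costs about $SH$, up to logarithms.

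For each *level* $j\ge0$, let $\alpha_j=2^{K-j}$. Partition $[1,H]$ from the left into *windows* of length $\max\{\alpha_j,1\}$, the last possibly shorter. The *cells* of a level-$j$ window $I$ are the nonempty sets

$$\mathcal C=\big\{r\in\mathcal R:\ \alpha_jz(s)\le V^r_{1+\max I}(s)\le\alpha_j(z(s)+1)\ \text{ for all }s\big\},\qquad z\in\{0,\dots,2^j-1\}^S.$$

They are compact and cover $\mathcal R$.

Given a forecast $\pi$, choose for each such cell a *representative* $r_{\mathcal C}$ that minimizes $\mathbb E^\pi R^r_I$ over $r\in\mathcal C$. At level $0$ there is only one cell, and we choose the zero reward.

A *link* $\ell$ of level $j\ge1$ consists of a level-$j$ window $I$, a cell $\mathcal C$ of $I$, and a cell $\mathcal C'$ of the level-$(j-1)$ window containing $I$, such that $\mathcal C\cap\mathcal C'\ne\emptyset$. Level $j$ has at most $2^j$ windows and hence at most $2^{3jS}$ links.

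### 4.3 Choosing the forecasts

Set

$$B_j=15\alpha_j,\quad \eta_j=\frac{\min\{1,\sqrt{\alpha_j}\}}{2\Lambda},\quad \lambda_j=\frac{\eta_j}{16B_j},\quad \gamma_j=1-2\sum_{l>j}\eta_l,\quad \theta_j=\gamma_j-\eta_j .$$

For a link of level $j$, write $X_\ell=R_I^{r_{\mathcal C}}-R_I^{r_{\mathcal C'}}$ and define its *score*

$$\sigma_\ell(\pi,\tau)=T^\pi X_\ell-\theta_j\big(X_\ell-\mathbb E^\pi X_\ell\big)+\frac{\eta_j}{4B_j}[X_\ell]^\pi-\eta_j\big(R_I^{r_{\mathcal C}}+R_I^{r_{\mathcal C'}}\big). \tag{3}$$

A large cumulative score is evidence that the forecasts mispredict immediate regret at that resolution. We pool this evidence in

$$Z_i=\sum_{j\ge1}2^{-4jS}\sum_{\ell\text{ of level }j}\exp\Big(\lambda_j\sum_{i'\le i}\sigma_\ell(\pi_{i'},\tau_{i'})\Big),\qquad Z_0\le1 .$$

The learner draws $\pi_i$ from a distribution for which

$$\mathbb E[Z_i\mid\text{rounds }1,\dots,i-1]\le(1+1/N)\,Z_{i-1}\quad\text{for every expert.} \tag{4}$$

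Lemma 3 obtains such a distribution from a finite zero-sum game.

### 4.4 When the expert is deterministic

For a deterministic Markov expert, we set aside the first $\lfloor N/2\rfloor$ trajectories. At each time-state pair that they visit, we delete all actions except the demonstrated one. We then run the learner above in this restricted MDP on the remaining trajectories.

## 5 Producing a PAC policy

The analysis has three steps, with formal statements and proofs in Appendix B.

1. No link accumulates much more evidence than its description length, which is $O(jS)$ at level $j$ (Lemmas 2 and 3).
2. Summing over windows and levels bounds $\mathbf T(r)-\mathbf R(r)$ by $\tilde O(SH)$ for all rewards at once. The projection therefore moves $\tilde d$ by $\tilde O(SH/N)$ (Lemma 4).
3. The same sum bounds $\mathbf Q(r)$. The error of $\tilde d$ for the true reward can then be controlled without a further union bound over rewards.

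This gives our first theorem.

**Theorem 1.** *For every expert policy and every state reward $r$, the learner of Sections 4.1–4.3 satisfies, with probability at least $1-\delta$,*

$$|J_r(\pi^A)-J_r(\pi^E)|\le C\Lambda\sqrt{\frac{\Delta_r(\pi^E)\,HL}{N}}+C\Lambda^3\,\frac{(S+L)H}{N}.$$

*For state-action rewards, the same bound is achievable with $SA$ in place of $S$.*

Deleting actions reduces a deterministic expert's regret to order $SH^2/N$ and removes the dependence on $A$. The resulting rate is

$$\Psi(\Delta)=\min\Bigg\{H,\ \frac{(S+L)H}{N}+\sqrt{\min\Big\{\Delta,\frac{SH^2}{N}\Big\}\frac{HL}{N}}\Bigg\}.$$

**Theorem 2.** *For every deterministic Markov expert and every state-action reward $r$, the learner of Section 4.4 satisfies, with probability at least $1-\delta$,*

$$|J_r(\pi^A)-J_r(\pi^E)|\le C\Lambda^3\,\Psi\big(\Delta_r(\pi^E)\big).$$

The learner needs to know neither $\delta$ nor the expert's regret. Knowing them could improve only the logarithmic factor.

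**Theorem 3.** *If $S\ge4$, $H\ge2$ and $\delta\le e^{-12}$, then $\epsilon^*\ge c\,\Psi(\Delta)$. Two actions suffice.*

Setting $\Delta=H$ and solving for $N$ gives the sample complexity.

**Corollary 1.** *Fix $\delta\le e^{-12}$, and let $S\ge4$, $H\ge2$ and $\epsilon\le cH$. Up to powers of $\log H$, the number of trajectories necessary and sufficient for $(\epsilon,\delta)$-PAC imitation of an arbitrary deterministic Markov expert is*

$$\frac{SH}{\epsilon}+\min\Big\{\frac{\sqrt S\,H^{3/2}}{\epsilon},\ \frac{H^2}{\epsilon^2}\Big\}.$$

The previous sufficient number was $\min\{SH^{3/2}/\epsilon,\,SH^2/\epsilon^2\}$. For small $\epsilon$, the saving has order $\sqrt{\min\{S,H\}}$, up to logarithms.

## 6 Discussion and conclusion

We have determined the PAC rate for imitating a deterministic expert under known tabular dynamics, up to a factor of $\log^3H$. It has two parts. A cost of $SH/N$ is paid for every expert. A fluctuation is added to it, which vanishes for optimal experts and grows at most as $\sqrt S$.

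The main limitation is computational. Mimic-MD runs in polynomial time, whereas our forecasts come from very large games. We do not know whether an efficient learner attains the same rate. We also leave open the logarithmic gap, and whether the factor $A$ in Theorem 1 is needed for stochastic experts with state-action rewards.

## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- O. Bajgar, D. Gould, J. Liu, A. Abate, K. Gatsis and M. Osborne. PAC apprenticeship learning with Bayesian active inverse reinforcement learning. arXiv:2508.03693, 2025.
- P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.
- R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.
- S. Henderson and P. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*, 2002.
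- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. *ICLR*, 2026.
- H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- N. Rajaraman, Y. Han, L. Yang, K. Ramchandran and J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- A. Sandroni. The reproducible properties of correct forecasts. *International Journal of Game Theory*, 2003.
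- G. Swamy et al. Minimax optimal online imitation learning via replay estimation. *NeurIPS*, 2022.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- V. Vovk and G. Shafer. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society B*, 2005.
- T. Xu, Z. Li, Y. Yu and Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. *UAI*, 2023.

# Supplementary Materials

## A Failure mode of Mimic-MD

Call a time-state pair a *slot of mass $p$* if it has two actions and every policy reaches it with probability $p$. If $p\le1/(4N)$, a slot appears in the data with probability at most $1/4$. Markov's inequality then gives the following fact.

> **(F)** In any fixed collection of such slots, at least half are unseen with probability at least $1/2$.

Mimic-MD splits the data into halves and copies the actions in the first. Let $\mathcal T_t(s,a)$ be the event that a trajectory is at $(s,a)$ at time $t$ and has by then visited a time-state pair absent from the first half. The remaining actions are chosen to minimize

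$$\sum_{t,s,a}\big|\mathbb P^\pi[\mathcal T_t(s,a)]-\hat{\mathbb P}[\mathcal T_t(s,a)]\big|,$$

where $\hat{\mathbb P}$ is the empirical distribution of the second half.

**Proposition 1.** *For $S\ge4$, $H\ge C$ and even $N\ge SH$, there is an instance with an optimal expert on which Mimic-MD loses at least $cSH^{3/2}/N$ with probability at least $c$.*

*Proof.* Use one idle state and $\lfloor(S-1)/3\rfloor$ copies of a gadget with a choice state and absorbing states $+$ and $-$. Only choice states have more than one action. At each of the first $h=\lfloor H/4\rfloor$ times, each choice state is a slot of mass $p=1/(4N)$, fed by the initial distribution or the idle state. All other mass stays idle.

The good action leads to $+$ with probability $2/3$, and the bad action with probability $1/3$. Otherwise both lead to $-$. The reward is one at $+$ after time $h$ and zero elsewhere. The expert always takes the good action.

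Fix a copy. With constant probability, the first half of the data misses at least half of its slots and contains a trajectory that stays idle. Condition on such a first half. For $t>h$, the events $\mathcal T_t(\pm)$ do not depend on $t$, and their probabilities $q_\pm$ under the expert lie in $[hp/6,hp]$.

Their counts in the second half are binomial with variance of order $h$. Let $x=c\sqrt h/N$. For small $c$ and large $H$, the Berry–Esseen theorem gives each of the events $\hat q_+\le q_+-x$ and $\hat q_-\ge q_-+x$ probability at least $1/3$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so both hold with probability at least $1/9$.

On this event, let $\beta$ be the total mass that the learned policy puts on bad actions in the copy. For $t>h$, its probabilities of $\mathcal T_t(\pm)$ are $q_\pm\mp\beta/3$. Suppose that $\beta<3x$. Since $3x\le hp/2$, a further small mass $\beta'$ can be moved to a bad action at an unseen slot. This lowers the terms with $t>h$ by $2\beta'(H-h)/3$ and raises the others by at most $2\beta'+2\beta'h/3$, which contradicts minimality.

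Hence $\beta\ge3x$, and the copy contributes a loss of at least $(H-h)x$. Each copy does so with constant probability, so a constant fraction of the copies do so with constant probability. No copy contributes a negative loss. ∎

## B Theoretical Analysis

We follow the three steps of Section 5, then treat deterministic experts, and finish with the lower bound. The first lemma relates immediate regret to returns and shows that a cell determines it to the intended accuracy.

**Lemma 1.** *Let $r\in\mathcal R$, let $\pi$ be a policy, and let $u\le v$ and $k\le2u$.*

*(a) We have*

$$\mathbb E^\pi_kR^r_{[u,v]}=\mathbb E^\pi_k\Big[V^r_u(s_u)-\sum_{t=u}^vr_t(s_t)-V^r_{v+1}(s_{v+1})\Big].$$

*In particular, $\mathbb E^\pi R^r=\Delta_r(\pi)$ and $0\le\mathbb E^\pi_kR^r_{[u,H]}\le H$.*

*(b) Identity (2) holds.*

*(c) If $r,r'$ lie in one cell of a level-$j$ window $I\supseteq[u,v]$, then $|\mathbb E^\pi_k(R^r_{[u,v]}-R^{r'}_{[u,v]})|\le5\alpha_j$.*

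*Proof.* The Bellman equation gives

$$g^r_t(s_t,a_t)=V^r_t(s_t)-r_t(s_t)-\mathbb E^\pi_{2t}V^r_{t+1}(s_{t+1}).$$

Summing over $t$ and applying $\mathbb E^\pi_k$ proves (a).

For (b), let $G=\sum_tr_t(s_t)$. The same equation gives

$$G+R^r=J^*_r+\sum_{t=1}^H\big(V^r_t(s_t)-\mathbb E^\pi_{2t-2}V^r_t(s_t)\big).$$

The last sum consists of martingale increments at odd stages, so $T^\pi(G+R^r)=G+R^r-J^*_r$. By linearity, $G-T^\pi G=J^*_r+T^\pi R^r-R^r$. Summing over the rounds gives (2).

For (c), the two value functions differ by at most $\alpha_j$ at time $1+\max I$. If $j>K$, then $I$ is a single time, and the definition of $g$ gives the bound $2\alpha_j$ pointwise. If $j\le K$, each backward Bellman step increases the difference by at most one. Since $|I|\le\alpha_j$, the difference stays below $2\alpha_j$ throughout $I$. The three terms in (a) then contribute at most $2\alpha_j$, $\alpha_j$ and $2\alpha_j$. ∎

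Lemma 1 bounds only conditional expectations, and the realized sums can be much larger. The next lemma shows that this suffices once a small offset is subtracted.

**Lemma 2.** *Let $X=\sum_tx_t(s_t,a_t)$ have increments $\xi_k$ under $\pi$. Suppose that $|\mathbb E^\pi_k\sum_{t\ge u}x_t|\le B$ for all $u$, all $k\le2u$ and all prefixes. For constants $w_k\in[-1,1]$ and $\eta\in(0,1]$, put*

$$M=\exp\Big\{\frac{\eta}{16B}\Big(\sum_kw_k\xi_k+\frac{\eta}{4B}\sum_k\xi_k^2-\eta\sum_t|x_t|\Big)\Big\}.$$

*Then $M\le(5/4)^{2H}$ on every trajectory, and $\mathbb E^\pi M\le1$.*

*Proof.* Let $U_k=\mathbb E^\pi_k\sum_{2t\ge k}x_t$ and $\bar U_k=\mathbb E^\pi_k\sum_{2t>k}x_t$. Both are bounded by $B$ in absolute value, and $\xi_k=U_k-\bar U_{k-1}$. The difference $U_k-\bar U_k$ equals $x_{k/2}$ for even $k$ and zero for odd $k$.

Summing the identity $\xi_k^2=U_k^2-\bar U_{k-1}^2-2\bar U_{k-1}\xi_k$ and using $\bar U_{2H}=0$, we get

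$$\sum_k\xi_k^2\le\sum_k(U_k^2-\bar U_k^2)-2\sum_k\bar U_{k-1}\xi_k\le2B\sum_t|x_t|-2\sum_k\bar U_{k-1}\xi_k .$$

Use this to bound $-\eta\sum_t|x_t|$, and put $z_k=\frac{\eta}{16B}(w_k-\eta\bar U_{k-1}/B)\,\xi_k$. The factor in parentheses has absolute value at most $2$, so

$$\log M\le\sum_k\Big(z_k-\frac{\eta^2}{64B^2}\xi_k^2\Big)\le\sum_k(z_k-z_k^2).$$

Since $|z_k|\le1/4$, we have $e^{z_k-z_k^2}\le1+z_k$. Thus $M\le\prod_k(1+z_k)$. Each $z_k$ has conditional mean zero under $\pi$, and both claims follow. ∎

Each score therefore passes its test when the forecast is correct. A minimax argument removes the need for a correct forecast.

**Lemma 3.** *In every round, some finitely supported distribution over forecasts satisfies (4).*

*Proof.* Fix a forecast $\pi$ and a link of level $j$. Compare both representatives with a reward in $\mathcal C\cap\mathcal C'$. By Lemma 1(c), $X_\ell$ meets the hypothesis of Lemma 2 with $B=5\alpha_j+5\alpha_{j-1}=B_j$.

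Since $\sum_{j\ge1}\min\{1,\sqrt{\alpha_j}\}\le\Lambda$, we have $\theta_j\in[0,1]$. Take $\eta=\eta_j$, with $w_k=1-\theta_j$ for odd $k$ and $w_k=-\theta_j$ for even $k$. Immediate regrets are nonnegative, so $\sum_t|x_t|\le R_I^{r_{\mathcal C}}+R_I^{r_{\mathcal C'}}$. It follows that $e^{\lambda_j\sigma_\ell}\le M$. Given the past, $Z_i$ is thus a bounded function of $(\pi,\tau)$, and

$$\mathbb E_{\tau\sim\pi}Z_i(\pi,\tau)\le Z_{i-1}. \tag{5}$$

Consider the game in which the learner picks $\pi$, an opponent picks one of the finitely many deterministic history-dependent policies $\pi'$, and the learner pays $\mathbb E_{\tau\sim\pi'}Z_i(\pi,\tau)$. The trajectory laws of policies are exactly the mixtures of the laws of these $\pi'$ (Kuhn, 1953). By (5), every mixed strategy of the opponent has a reply that costs at most $Z_{i-1}$.

The learner's payoff vectors form a bounded subset of a finite-dimensional space. Finitely many of them therefore approximate all of them to within $Z_{i-1}/N$ in every coordinate. Von Neumann's minimax theorem for this finite subgame gives (4). ∎

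We can now add up the entropy budgets of all the resolutions.

**Lemma 4.** *Let $\mathcal E=960H\Lambda^2(3S\Lambda+2L)$. For every expert, with probability at least $1-\delta$,*

$$\mathbf T(r)+\frac{\mathbf Q(r)}{240H\Lambda^2}\le\mathbf R(r)+\mathcal E\qquad\text{for all }r\in\mathcal R. \tag{6}$$

*Proof.* By (4), $\mathbb EZ_N\le e$, so $Z_N\le e/\delta$ with probability at least $1-\delta$. On this event, every link of level $j$ satisfies

$$\sum_i\sigma_\ell(\pi_i,\tau_i)\le\frac{16B_j}{\eta_j}(3jS+2L). \tag{7}$$

Let $n_j$ be the number of windows at level $j$, and let $\kappa_j=\min\{1,\sqrt{\alpha_j}\}$. Then $n_j\alpha_j\le2H\kappa_j^2$. Summing the geometric tails beyond $j=K$ gives

$$\frac{n_jB_j}{\eta_j}\le60H\Lambda\kappa_j,\qquad\sum_{j\ge1}\kappa_j\le\Lambda,\qquad\sum_{j\ge1}j\kappa_j\le\Lambda^2. \tag{8}$$

Fix $r$, and choose for every window at every level a cell that contains $r$. These choices determine one link for each window of level $j\ge1$, and they do not depend on the round. By (7) and (8), for every $m$, the scores of the chosen links of levels $1,\dots,m$ sum over all rounds to at most $\mathcal E$.

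We now bound this sum from below within one round, with forecast $\pi$. Let $Y_j=\sum_IR_I^{r_{\mathcal C}}$, summed over the level-$j$ windows and their chosen cells. Put $y_j=\mathbb E^\pi Y_j$ and $y=\mathbb E^\pi R^r$. Three facts hold:

- $Y_0=0$, because the level-$0$ representative is the zero reward.
- $y_j\le y$, because each representative minimizes over a cell containing $r$.
- $|Y_j-R^r|\le2H\alpha_j$ on every trajectory when $j>K$, so $Y_j\to R^r$ uniformly.

At level $j$, the chosen $X_\ell$ sum to $Y_j-Y_{j-1}$, and the last terms of (3) sum to $-\eta_j(Y_j+Y_{j-1})$. Since $\theta_j+\eta_j=\gamma_j$ and $\theta_j-\eta_j=\gamma_{j-1}$, the scores of levels $1,\dots,m$ sum to

$$T^\pi Y_m-\gamma_mY_m+\sum_{j=1}^m\theta_j(y_j-y_{j-1})+\sum_{j=1}^m\sum_{\ell}\frac{\eta_j}{4B_j}[X_\ell]^\pi. \tag{9}$$

The $\theta_j$ are nonnegative and increasing. Summation by parts therefore gives

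$$\sum_{j=1}^m\theta_j(y_j-y_{j-1})=\theta_my_m-\sum_{j=1}^{m-1}(\theta_{j+1}-\theta_j)y_j\ge\theta_m(y_m-y).$$

Each increment of $Y_m$ is the sum of the corresponding increments of the $X_\ell$. By Cauchy–Schwarz and (8), the last term of (9) is at least

$$\frac{[Y_m]^\pi}{\sum_j4n_jB_j/\eta_j}\ge\frac{[Y_m]^\pi}{240H\Lambda^2}.$$

As $m\to\infty$, we have $\gamma_m\to1$ and $y_m\to y$. The lower bound on (9) thus tends to $T^\pi R^r-R^r+[R^r]^\pi/(240H\Lambda^2)$. Summing over the rounds proves (6). ∎

Inequality (6) controls both the projection and the fluctuation of $\tilde d$.

**Proof of Theorem 1.** We first bound the projection. Both $\tilde d$ and every $d^\pi$ have total mass $H$, so

$$\tfrac12\|\tilde d-d^\pi\|_1=\max_{r\in\mathcal R}\langle r,\tilde d-d^\pi\rangle=\max_{r\in\mathcal R}|\langle r,\tilde d-d^\pi\rangle| .$$

The achievable occupancies form a polytope. The minimax theorem, (2) and (6) give

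$$\tfrac12\|\tilde d-d^{\pi^A}\|_1=\max_{r\in\mathcal R}\big(\langle r,\tilde d\rangle-J^*_r\big)\le\mathcal E/N. \tag{10}$$

Now fix the true reward $r$ and drop it from the notation. Write $\Delta=\Delta_r(\pi^E)$, and fix $\eta\in(0,1/2]$. By (2),

$$N\big(\langle r,\tilde d\rangle-J_r(\pi^E)\big)=\mathbf T-(\mathbf R-N\Delta). \tag{11}$$

Apply Lemma 2 with $\pi=\pi^E$, $X=R^r$, $B=H$, and all $w_k$ equal to $1$ or all equal to $-1$. Independence and Markov's inequality show that $|\mathbf R-N\Delta|\le\eta\mathbf R+16HL/\eta$ with probability at least $1-2\delta$. Rearranging gives

$$|\mathbf R-N\Delta|\le2\eta N\Delta+32HL/\eta. \tag{12}$$

Under the true expert, $\mathbf T$ is a sum of martingale increments. They are bounded by $H$ by Lemma 1(a), and their squares sum to $\mathbf Q$. For $\lambda=\eta/(240H\Lambda^2)$, the inequality $e^{z-z^2}\le1+z$ gives $\mathbb E\exp(\pm\lambda\mathbf T-\lambda^2\mathbf Q)\le1$. Hence $|\mathbf T|\le\lambda\mathbf Q+L/\lambda$ with probability at least $1-2\delta$. By (6), $\lambda\mathbf Q\le\eta(\mathbf R+\mathcal E+|\mathbf T|)$, and so

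$$|\mathbf T|\le2\eta(\mathbf R+\mathcal E)+480H\Lambda^2L/\eta. \tag{13}$$

Combining (10)–(13), with probability at least $1-5\delta$,

$$N\,|J_r(\pi^A)-J_r(\pi^E)|\le C\big(\eta N\Delta+H\Lambda^2L/\eta+\mathcal E\big).$$

Choose $\eta=\min\{1/2,\Lambda\sqrt{HL/(N\Delta)}\}$, with $\eta=1/2$ if $\Delta=0$. Replacing $\delta$ by $\delta/5$ proves the bound.

For state-action rewards, insert after each action an intermediate state $(s,a)$. It carries the reward $r_t(s,a)$ and has a single action, with transition law $p_t(\cdot\mid s,a)$. This preserves returns and regrets, and gives an MDP with state rewards, at most $2SA$ states and horizon $2H$. ∎

For a deterministic expert, it remains to bound its regret in the restricted MDP.

**Proof of Theorem 2.** The error never exceeds $H$, so we may assume $N\ge2$. Put $n=\lfloor N/2\rfloor$, $\Delta=\Delta_r(\pi^E)$ and $b=\Lambda^3(S+L)H/N$. Let $\mathcal U$ be the set of time-state pairs absent from the first $n$ trajectories, and let $u\in\mathcal R$ be its indicator. Let $q$ be the probability that the expert visits $\mathcal U$, and let $m=J_u(\pi^E)$.

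A fixed set visited with probability above $x$ is missed by all $n$ trajectories with probability at most $e^{-nx}$. Take one union bound over all $2^{SH}$ sets, and another over the at most $H2^S$ sets confined to a single time. With probability at least $1-2\delta$,

$$q\le\frac{SH+L}{n},\qquad m\le\frac{H(S+\log H+L)}{n}\le\frac{Cb}{\Lambda^2}.$$

Condition on such a first sample. The remaining trajectories are independent demonstrations in the restricted MDP.

Define the state reward $\bar r_t(s)=r_t(s,\pi^E_t(s))(1-u_t(s))$. Every policy of the restricted MDP satisfies

$$J_{\bar r}(\pi)\le J_r(\pi)\le J_{\bar r}(\pi)+J_u(\pi). \tag{14}$$

By (14), the expert's regret for $\bar r$ in the restricted MDP is at most $\Delta+m$. It is also at most $Hq$, because every restricted policy agrees with the expert until it enters $\mathcal U$. It is therefore at most $\min\{\Delta,SH^2/n\}+Cb/\Lambda^2$. The expert's regret for the reward $1-u$ is at most $m$.

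Apply Theorem 1 to these two rewards. With probability at least $1-2\delta$,

$$|J_{\bar r}(\pi^A)-J_{\bar r}(\pi^E)|\le C\Lambda\sqrt{\min\Big\{\Delta,\frac{SH^2}{N}\Big\}\frac{HL}{N}}+Cb,\qquad J_u(\pi^A)\le m+Cb .$$

Substituting into (14) and replacing $\delta$ by $\delta/4$ completes the proof. ∎

Finally, we show that each term of $\Psi$ is necessary.

**Proof of Theorem 3.** We use three MDPs built from the slots of Appendix A. In each, the expert's actions at the slots are independent uniform signs. Given the data and the learner's randomness, the signs at unseen slots remain independent and uniform. It suffices to show a large loss with probability above $\delta$ under this random choice, since some fixed instance then has the same property.

*The term $SH/N$.* Draw the state afresh at every step, giving each of $S-1$ states probability $p=1/\max\{4N,S\}$. This creates $M=(S-1)H$ slots. Give reward one for the expert's action at a slot and zero otherwise, so that the expert is optimal.

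If $M'$ slots are unseen, the learner's loss on them is symmetric about $pM'/2$. Its loss on the other slots is nonnegative. By (F), the total is at least $pM/4\ge c\min\{H,SH/N\}$ with probability at least $1/4$.

*The term $HL/N$.* Use one slot, at time one, of mass $p=\min\{1/2,L/(4N)\}$. Its actions lead to two absorbing states, and all other mass stays in an idle state. Give reward one per step in the absorbing state that the expert chooses, so that the expert is again optimal.

The slot is unseen with probability $(1-p)^N\ge e^{-2pN}\ge\sqrt\delta$. Hence the loss is at least $p(H-1)/2\ge c\min\{H,HL/N\}$ with probability at least $\sqrt\delta/2>\delta$.

*The square-root term.* This term equals $H\sqrt{mL}/N$, where $m=\min\{SH,N\Delta/H\}$. If $m\le4L$, the previous case covers it. Otherwise, set

$$p=\frac1{4N},\qquad M=\min\big\{(S-3)\lfloor H/2\rfloor,\ \lfloor4N\Delta/H\rfloor\big\}\ge m/12 .$$

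Place $M$ slots of mass $p$ on $S-3$ states at times up to $\lfloor H/2\rfloor$. They are fed by the initial distribution and an idle state, which is possible because $Mp\le1$. The two actions at every slot lead to shared absorbing states $+$ and $-$.

Draw an independent uniform sign $\omega$, and give reward one in state $\omega$ during the last $\lceil H/2\rceil$ steps. Every policy has regret at most $MpH\le\Delta$. The loss equals

$$\tfrac p2\,\lceil H/2\rceil\;\omega\,(W+z),$$

where $W$ is the sum of the unseen signs and $z$ is determined by the data and the learner's randomness.

By (F), there are $M'\ge M/2$ unseen slots with probability at least $1/2$. Given the data and the learner's randomness, $\omega z\ge0$ with probability at least $1/2$. Condition on both events, and let $k=\lfloor L/6\rfloor$, so that $L/12\le k\le M'$. Split the unseen slots into $k$ groups, each of size at least $M'/(2k)$.

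A sum of $n$ uniform signs has second moment $n$ and fourth moment at most $3n^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32$. The groups are independent, so

$$\mathbb P\Big[\omega W\ge\sqrt{kM'/8}\Big]\ge(3/32)^k\ge\sqrt\delta .$$

The loss is therefore at least $cH\sqrt{mL}/N$ with probability at least $\sqrt\delta/4>\delta$.

The largest of the three lower bounds is at least $c\,\Psi(\Delta)$. ∎
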